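# FASTER THAN EQUILIBRIUM: APPROXIMATING MIN-MAX $s$-$t$-FLOWS WITH LINEAR AND BPR LATENCIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of routing a given demand from one source to one sink so that the slowest flow-carrying path is as fast as possible. For linear latency functions, Correa, Schulz, and Stier-Moses showed that this problem is NP-hard and that a Nash equilibrium approximates it within $4/3$. We strengthen both results. A polynomial-time algorithm achieves the factor $1+e^{-2}+\varepsilon\approx1.135$, and every factor below $63/62$ is NP-hard. The computed flow can be made fair, with average latency within $4/3$ of the optimum. For latencies $r_a+q_ax^p$ with a common fixed exponent $p$, the algorithm achieves $\rho_p+\varepsilon$ for an explicit constant $\rho_p<2$, whereas the guarantee of an equilibrium grows like $p/\ln p$. For each $\varepsilon>0$, the factor $2-\varepsilon$ is NP-hard once $p$ is large enough. If the flow is restricted to an explicit list of paths, the algorithm still applies, and $\rho_p$ is the exact approximation threshold for every $p$, unless P = NP. Finally, optimal flows can be arbitrarily unfair for every $p\ge2$.

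*Key words and phrases.* Maximum Latency, Selfish Routing, Price of Anarchy, Approximation Algorithms, Hardness of Approximation, Fairness.

## 1. INTRODUCTION

When a congested network is used to evacuate an area or to carry real-time traffic, a routing is judged by its slowest user. This objective is not convex, because a path counts fully as soon as it carries any flow. Correa, Schulz, and Stier-Moses (2007) proved that minimizing it is NP-hard, and they observed that selfish users come within a constant factor of the optimum. To our knowledge, no polynomial-time algorithm with a better guarantee has been published since, even for linear latencies, and neither has a proof that the linear case admits no approximation scheme. We provide both.

**The Model.** Let $G=(N,A)$ be a directed graph with a source $s$, a sink $t\neq s$, and a demand $d>0$. Arc $a$ has the latency function
$$\ell_a(x)=r_a+q_ax^p,$$
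where $r_a,q_a\ge0$ are rational and the positive integer $p$ is fixed and common to all arcs. This is the form of the Bureau of Public Roads (BPR) functions of traffic planning, where usually $p=4$. For $p=1$ we speak of *linear* latencies.

The set $\mathcal P\ne\emptyset$ of admissible paths consists of all simple $s$-$t$-paths, unless we say that the instance has *listed paths*. In that case $\mathcal P$ is a set of such paths given explicitly in the input.

A feasible flow is a vector $f\in\mathbb R_{\ge0}^{\mathcal P}$ with $\sum_Pf_P=d$. We write $f_a=\sum_{P\ni a}f_P$, $\ell_P(f)=\sum_{a\in P}\ell_a(f_a)$, and $r(P)=\sum_{a\in P}r_a$. The maximum and the average latency of $f$ are
$$L(f)=\max\{\ell_P(f):f_P>0\},\qquad C(f)=\frac1d\sum_Pf_P\ell_P(f).$$
A *min-max flow* minimizes $L$, and OPT denotes its value. A *system optimum* $f^{\rm SO}$ minimizes $C$. A *Nash equilibrium* $f^{\rm NE}$ uses only paths of minimum latency. The *unfairness* of a flow is the largest ratio between the latencies of two flow-carrying paths, and the flow is *fair* if all these latencies agree.

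**Main Results.** An equilibrium satisfies $L(f^{\rm NE})\le\alpha_p\,\mathrm{OPT}$, where $\alpha_p=(1-p(p+1)^{-(p+1)/p})^{-1}$, and this bound is tight (Correa et al. 2007, Theorem 5.2). We replace $\alpha_p$ by
$$\rho_p:=1+p\,b_p,\qquad\text{where}\quad b_p:=\exp\!\big(-(p+1)((p+1)^{1/p}-1)\big).$$
In particular, $\rho_1=1+e^{-2}$. The quantity $\ln(1/b_p)$ exceeds $\ln(p+1)$ and equals $\ln(p+1)+o(1)$. Hence $\rho_p<2$ for all $p$, and $\rho_p\to2$.

Our main result, Theorem 5.1, is a $(\rho_p+\varepsilon)$-approximation algorithm that works with or without listed paths. For linear latencies and all paths admissible, its output can be made fair and as efficient as an equilibrium is guaranteed to be (Corollary 5.5).

Three hardness results complement the algorithm. When all paths are admissible, factors below $63/62$ are NP-hard for linear latencies (Theorem 3.1), and the hardness factor tends to 2 as $p$ grows (Theorem 3.3). With listed paths, factors below $\rho_p$ are NP-hard for every $p$ (Theorem 6.1). Table 1 collects these bounds. We do not determine the exact threshold for a fixed $p$ when all paths are admissible.

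TABLE 1. Approximation factors for one source, one sink, and latencies $r_a+q_ax^p$. The last three rows hold up to an arbitrary $\varepsilon>0$.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\to\infty$ |
|---|---|---|---|---|---|
| Nash equilibrium (known) | 1.333 | 1.626 | 1.896 | 2.151 | $\Theta(p/\ln p)$ |
| Algorithm, Thm. 5.1 | 1.135 | 1.222 | 1.286 | 1.336 | 2 |
| Hardness, listed paths, Thm. 6.1 | 1.135 | 1.222 | 1.286 | 1.336 | 2 |
| Hardness, all paths, Thms. 3.1, 3.3 | 1.016 | | | | 2 |

Correa et al. (2007, Table 3) left open whether the unfairness of min-max flows is bounded for nonlinear latencies. Theorem 4.1 shows that it is unbounded for every $p\ge2$.

**Related Work.** The guarantee $\alpha_p$ comes from the price of anarchy for the average latency (Roughgarden and Tardos 2002; Roughgarden 2003), which Weitz (2001) transferred to the maximum latency. The reduction of Correa et al. (2007) starts from PARTITION and leaves room for a fully polynomial approximation scheme. They also noted that APX-hardness follows from Köhler and Skutella (2005) if capacities or arbitrary nonlinear latencies are allowed. If a planner may only delete arcs, after which users act selfishly, then improving on $4/3$ is NP-hard (Roughgarden 2006). Our results show that a planner who assigns paths can do better.

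Liu, Deng, Zeng, and Chen (2018) route a fraction $1-\varepsilon$ of the demand with maximum latency at most $\mathrm{OPT}/\varepsilon$, by removing the slowest paths of a system optimum. Bonami, Mazauric, and Vaxès (2017) and Ben-Ameur et al. (2026) maximize multicommodity throughput on given paths under delay bounds, for proportional and queueing delays respectively. Their guarantees depend on the size or structure of the instance. Trade-offs between fairness and average latency are studied by Jahn et al. (2005), Basu et al. (2017), and Su et al. (2026).

Several of our tools are borrowed. The relaxation in Section 5 is a static form of the expanded network with coupling constraints that Hall, Langkau, and Skutella (2007) used for flows over time. The descent step there is a multiplicative update in a population game with a potential (see Sandholm 2001). The set system in Sections 3 and 6 goes back to Lund and Yannakakis (1994) and Feige (1998), and Paccagnan and Gairing (2021) used such systems to prove tight hardness for the total cost in atomic congestion games. The new ingredients of the algorithm are the potential (5) and the sharp bound on it in Lemma 5.3.

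## 2. AN EXAMPLE

Consider a unit demand that first crosses an arc with latency $3x$ and then one of two parallel arcs, with latencies $6x$ and $6$. Every flow has maximum latency 9. Indeed, either somebody takes the constant arc, or everybody takes the other one.

Now divide the first arc into two lanes of half the width, that is, two parallel arcs with latency $6x$ each. The equilibrium loads both lanes equally and still has latency 9. A planner can instead reserve a lightly loaded lane for the users of the constant arc, and reach latency 8 as in Table 2.

TABLE 2. A flow in the divided network.

| second arc | flow | latency of lane | latency of second arc | total |
|---|---|---|---|---|
| $6x$ | $2/3$ | 4 | 4 | 8 |
| $6$ | $1/3$ | 2 | 6 | 8 |

Our algorithm pretends that every arc can be divided into lanes at will, which makes the problem a linear program. The example shows that this can underestimate OPT by a factor of $9/8$, and we will see that the worst factor for linear latencies is $1+e^{-2}$. Our reductions build instances in which it is hard to decide whether different groups of users can be kept on different arcs.

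## 3. COMPUTATIONAL COMPLEXITY

We begin with linear latencies. Håstad (2001) proved the following for every $\delta>0$. Given linear equations modulo 2, each in three distinct variables, it is NP-hard to distinguish systems in which some assignment satisfies a fraction at least $1-\delta$ of the equations from systems in which no assignment satisfies more than $1/2+\delta$.

**Theorem 3.1.** *For linear latencies and every $\varepsilon>0$, it is NP-hard to approximate* OPT *within $63/62-\varepsilon$. This holds for acyclic networks in which all $s$-$t$-paths are admissible and have at most three arcs.*

*Proof.* Take a system with $n$ equations. Give each variable and both of its literals the weight $\omega=(\text{number of occurrences of the variable})/(3n)$. The variables then have total weight 1.

We create two kinds of *clients*. Each variable has a client of weight $3\omega/11$, adjacent to its two literals. Each equation is the conjunction of four clauses with three literals, and each of these clauses is a client of weight $2/(11n)$, adjacent to its literals. The clients also have total weight 1.

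The network has nodes $s$ and $t$, one node per literal, and one node per client. Its arcs are as follows.

- A literal of weight $\omega$ has an arc from $s$ with latency $x/\omega$, a *direct* arc to $t$ with latency $22/31$, and arcs of latency zero to its adjacent clients.
- A client of weight $\omega'$ has an arc to $t$ with latency $x/\omega'$.

The demand is $d=49/62-\delta/2$.

Suppose that an assignment satisfies a fraction $1-\delta$ of the equations. Send $9\omega/31$ through each false literal and its direct arc. These paths have latency 1.

For each satisfied equation, send $1/(11n)$ through each of its clauses, divided equally among the true literals of the clause. Also send $1/(22n)$ through the client of each of its variables, by way of the true literal. Three of the four clauses have one true literal and the fourth has three. The equation therefore contributes $\frac43\cdot\frac1{11n}+\frac1{22n}=\frac1{6n}$ to each of the three true literals. Consequently, every true literal and every client carries at most half its weight, and these paths have latency at most 1. The total flow is at least $9/31+(1-\delta)/2=d$, so $\mathrm{OPT}\le1$.

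Suppose now that no assignment satisfies more than $1/2+\delta$ of the equations. Let $f$ be feasible with $L(f)=\tau\cdot63/62$ and $\tau\le1$. Let $S$ be the set of literals whose direct arc is unused, let $j$ be its weight, and let $c$ be the weight of the clients adjacent to $S$. We claim that
$$c\le(7+3j+2\delta)/11.\tag{1}$$

Let $\mu_0$ and $\mu_2$ be the weights of the variables with no literal and with both literals in $S$, so that $j=1+\mu_2-\mu_0$. If exactly one literal of a variable is in $S$, make that literal true. Set all other variables independently and uniformly at random. A fraction at most $3\mu_2$ of the equations contains a variable with both literals in $S$, and each such equation is violated with probability $1/2$. Hence, for some outcome, a fraction at least $1/2-\delta-3\mu_2/2$ of the equations is violated and contains no such variable. Each of these has a clause whose literals are all false, and therefore all outside $S$. It follows that
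$$1-c\ \ge\ \tfrac3{11}\mu_0+\tfrac2{11}\big(\tfrac12-\delta-\tfrac32\mu_2\big),$$
which is (1).

A literal outside $S$ carries at most $(L(f)-22/31)\omega\le19\tau\omega/62$. Together, these literals carry at most $19\tau(2-j)/62$. Let $X$ be the flow through $S$, all of which continues to clients adjacent to $S$. If $X>0$, the Cauchy–Schwarz inequality shows that the total latency of this flow is at least $X^2/j+X^2/c$. Applying that inequality again, and then (1), we obtain
$$X\le\frac{L(f)}{1/j+1/c}\le L(f)\,\frac{100j+121c}{441}\le\tau\Big(\frac{19j+11}{62}+\delta\Big).$$
The final bound also holds if $X=0$. Adding the two parts gives $d\le\tau(49/62+\delta)$. Thus $\tau\ge1-O(\delta)$, and the theorem follows. $\square$

The other two reductions start from LABEL COVER. An instance consists of a simple bipartite graph with sides $U$ and $W$, label sets $\Sigma_U$ and $\Sigma_W$, and a map $\pi_{uw}:\Sigma_U\to\Sigma_W$ for every edge $u\sim w$. A labeling $\sigma$ satisfies that edge if $\pi_{uw}(\sigma_u)=\sigma_w$.

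**Theorem 3.2** (Arora et al. 1998; Raz 1998; regular form by Feige 1998). *For every $\gamma>0$, it is NP-hard to distinguish* YES-*instances, in which some labeling satisfies all edges, from* NO-*instances, in which no labeling satisfies more than a fraction $\gamma$ of them. One may assume that all vertices in $U$ have degree $D_U$, that all vertices in $W$ have degree $D_W$, and that these degrees and the label sets depend only on $\gamma$.*

Given an integer $Q\ge2$, we call the elements of $[Q]=\{1,\dots,Q\}$ *colors* and the elements of $\Omega=W\times[Q]^{\Sigma_W}$ *cells*. For $u\in U$, $\sigma\in\Sigma_U$, and $c\in[Q]$, put
$$\Omega_u=\{(w,z)\in\Omega:w\sim u\},\qquad Z(u,\sigma,c)=\{(w,z)\in\Omega_u:z_{\pi_{uw}(\sigma)}=c\}.$$
Every set $Z(u,\sigma,c)$ has $M:=D_UQ^{|\Sigma_W|-1}$ cells.

The next proof uses a gap for hypergraph vertex cover of the kind established by Dinur et al. (2005). We derive the simple bounded-degree version that we need.

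**Theorem 3.3.** *For every $\varepsilon>0$ there is a $p_0$ such that, for every fixed exponent $p\ge p_0$, it is NP-hard to approximate* OPT *within $2-\varepsilon$. This holds for acyclic networks in which all $s$-$t$-paths are admissible and have at most three arcs.*

*Proof.* Fix a large $Q$, put $\beta=1/Q$, and apply Theorem 3.2 with $\gamma<\beta/(2Q\ln Q)$. A *transversal* is a pair $(u,T)$ such that $T\subseteq\Omega_u$ meets $Z(u,\sigma,1)$ for every $\sigma\in\Sigma_U$. We identify it with $T$ when speaking of containment. Each cell lies in at most $K:=D_W2^{QM}$ transversals, which is a constant. The number $n$ of transversals is therefore at most $K|\Omega|$.

In a YES-instance with satisfying labeling $\sigma$, the set $S=\{(w,z):z_{\sigma_w}=1\}$ has $\beta|\Omega|$ cells. It contains $Z(u,\sigma_u,1)$ for every $u$, so it meets every transversal.

In a NO-instance, we claim that every $I\subseteq\Omega$ with $|I|\ge2\beta|\Omega|$ contains at least $\beta|U|/2$ transversals. Call $w$ *dense* if $I$ contains a fraction at least $\beta$ of the cells $(w,\cdot)$. A fraction at least $\beta$ of $W$ is dense. Let $R_w$ be the set of labels $\tau$ for which no $(w,z)\in I$ has $z_\tau=1$. For dense $w$ we have $(1-1/Q)^{|R_w|}\ge\beta$, and so $|R_w|\le Q\ln Q$.

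If $(u,I\cap\Omega_u)$ is not a transversal, give $u$ a label $\sigma_u$ with $Z(u,\sigma_u,1)\cap I=\emptyset$. Then $\pi_{uw}(\sigma_u)\in R_w$ for all $w\sim u$. If the claim failed, a fraction at least $\beta/2$ of the edges would join such a vertex $u$ to a dense $w$. Random labels from the sets $R_w$ would then satisfy an expected fraction at least $\beta/(2Q\ln Q)>\gamma$ of all edges. This proves the claim.

The network has unit demand, nodes $s$ and $t$, a hub, one node per cell, and one node per transversal. Put $\kappa=1/(2K|\Omega|)$, so that $n\kappa\le1/2$.

- Each cell has an arc from $s$ with latency $(|\Omega|x)^p$. It has arcs of latency zero to the hub and to all transversals that contain it.
- Each transversal has an arc to $t$ with latency $1+\beta(x/\kappa)^p$.
- The hub has an arc to $t$ with latency $\beta(x/(1-n\kappa))^p$.

We call $\kappa$ and $1-n\kappa$ the *nominal loads* of the arcs into $t$. They sum to 1.

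Consider a YES-instance, and let $p\ge\log_2Q$. Send $\beta^{1/p}/|\Omega|\ge K\kappa$ to each cell of $S$, and $y/|\Omega|$ to each other cell, where
$$y=1+\frac{\beta(1-\beta^{1/p})}{1-\beta}\le1+\frac{2\beta\ln(1/\beta)}p.$$
The total is 1. Let each transversal draw $\kappa$ from one of its cells in $S$, and send all remaining flow to the hub. This shows that $\mathrm{OPT}\le\max\{1+2\beta,\ \beta^{-2\beta}+\beta\}$, which tends to 1 as $Q\to\infty$.

Consider a NO-instance and a feasible flow with $L(f)\le2$. Each arc into $t$ carries at most $(2Q)^{1/p}$ times its nominal load. The unused arcs into $t$ therefore have total nominal load at most $1-(2Q)^{-1/p}$. The number $\kappa|U|=D_W/(2KQM)$ is a constant, so for large enough $p$ this load is less than $\kappa\beta|U|/2$. Thus fewer than $\beta|U|/2$ transversals are unused.

Let $I$ be the set of cells that send no flow to a transversal. Every transversal contained in $I$ is unused, so the claim gives $|I|<2\beta|\Omega|$. The arc from $s$ to a cell has latency at most $L(f)$, and at most $L(f)-1$ if the cell is not in $I$. By convexity, the mean latency of these $|\Omega|$ arcs is at least 1. Hence $1\le L(f)-1+2\beta$, and $\mathrm{OPT}\ge2-2\beta$. $\square$

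## 4. FAIRNESS

With linear latencies, any flow given on paths can be converted in polynomial time into a fair flow without increasing its maximum latency (Correa et al. 2007, Theorem 4.1 and the remark after it). We will use this in Section 5. For $p\ge2$, the same authors found min-max flows with unfairness close to $2^p$. Inserting a congested middle arc into their example, and making the other congestion terms small, removes any bound.

**Theorem 4.1.** *For every exponent $p\ge2$ and every rational $\eta\in(0,1/2]$, there is an instance with four nodes whose unique min-max flow has unfairness greater than $1/\eta$.*

*Proof.* Let $d=1$ and $\lambda=(1+\eta)^{p-1}$. Arcs $(s,u)$ and $(v,t)$ have latency $\eta x^p$, arcs $(u,t)$ and $(s,v)$ have latency $1+\eta\lambda x^p$, and arc $(u,v)$ has latency $x^p$. Let $x_1$ and $x_2$ be the flows on the outer paths $sut$ and $svt$. The mean of the latencies of these two paths is
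$$1+\tfrac\eta2\big(\chi(x_1)+\chi(x_2)\big),\qquad\text{where }\chi(x)=(1-x)^p+\lambda x^p.$$
The function $\chi$ has the unique minimizer $x^*=1/(2+\eta)$ on $[0,1]$, and $\chi(x^*)=\big(\frac{1+\eta}{2+\eta}\big)^{p-1}<1$.

For $x_1=x_2=x^*$, both outer paths have latency $1+\eta\chi(x^*)$. The path $suvt$ carries $\eta/(2+\eta)>0$ and has latency at most $2\eta(3/5)^2+\eta^2/4<\eta$. Every other flow that uses both outer paths is worse, by the formula for the mean. A flow that uses exactly one outer path has maximum latency at least $1+\eta$, and the flow that uses neither has latency $1+2\eta$. $\square$

## 5. APPROXIMATION RESULTS

**Theorem 5.1.** *Fix $p\ge1$. Given $\varepsilon>0$ and a single-source single-sink instance with latencies $r_a+q_ax^p$, with or without listed paths, one can compute a feasible flow $f$ with*
$$L(f)\le(\rho_p+\varepsilon)\,\mathrm{OPT}$$
*in time polynomial in the input size and in $1/\varepsilon$.*

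After replacing $q_a$ by $q_ad^p$, we may assume that $d=1$. We also assume that no admissible path has identically zero latency, since such a path is easy to find and is optimal. The algorithm solves a relaxation, reweights the paths of its solution, and then moves flow away from slow paths.

A *lane plan* is a finite collection of *trips*. Trip $i$ has a path $P_i\in\mathcal P$, an amount $y_i>0$, and a *perceived load* $x_{ia}>0$ for each $a\in P_i$. We require that
$$\sum_iy_i=1\qquad\text{and}\qquad\sum_{i:\,a\in P_i}\frac{y_i}{x_{ia}}\le1\quad\text{for all }a\in A.\tag{2}$$
One may think of $y_i/x_{ia}$ as the width of the lane reserved for trip $i$ on arc $a$. The *length* of the plan is $\max_i\sum_{a\in P_i}\ell_a(x_{ia})$. A feasible flow $f$ gives a plan of length $L(f)$, with $x_{ia}=f_a$.

**Lemma 5.2.** *For rational $\delta\in(0,1/2]$, one can compute a number $\Lambda\le(1+\delta)((1+\delta)^p+2\delta)\,\mathrm{OPT}$ and a lane plan of length less than $\Lambda$, in time polynomial in the input size and in $1/\delta$.*

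*Proof.* Let $m=|A|$. For a trial value $T>0$, put $\Delta=\delta T/m$ and $H=\lfloor((1+\delta)^p+2\delta)m/\delta\rfloor$. Let $\mathcal X$ consist of the numbers $1,(1+\delta)^{-1},(1+\delta)^{-2},\dots$, up to the first number $x$ with $q_ax^p\le\Delta$ for all $a$. Put $\tau_a(x)=\lfloor\ell_a(x)/\Delta\rfloor+1$.

Build an acyclic network on $N\times\{0,\dots,H\}$. For each arc $a=(u,v)$, each $x\in\mathcal X$, and each $k$ with $k+\tau_a(x)\le H$, it has an arc of *kind* $(a,x)$ from $(u,k)$ to $(v,k+\tau_a(x))$. With listed paths, build one such network from the arcs of each listed path, and identify their nodes $(s,0)$. Consider the linear program that asks for a unit flow from $(s,0)$ to the copies of $t$, subject to
$$\sum_{x\in\mathcal X}\frac{\text{total flow on arcs of kind }(a,x)}{x}\le1\qquad\text{for all }a\in A.$$

Decompose a solution into polynomially many paths, project them to walks in $G$, and erase cycles. The result is a lane plan. Since $\ell_a(x)<\Delta\tau_a(x)$, its length is less than $\Lambda:=H\Delta\le((1+\delta)^p+2\delta)T$.

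The program is feasible if $T\ge\mathrm{OPT}$. To see this, take a min-max flow $f$ and round each positive $f_a$ up to the next $x\in\mathcal X$. Then $\Delta\tau_a(x)\le(1+\delta)^p\ell_a(f_a)+2\Delta$. On each flow-carrying path the numbers $\tau_a(x)$ thus sum to at most $H$, and $f$ lifts to a solution.

It remains to choose $T$. Let $\mu$ be the smallest positive coefficient among the $r_a$ and $q_a$. In any feasible flow, some arc with a nonzero latency function carries at least $1/m$. Hence $\mu m^{-p}\le\mathrm{OPT}\le\sum_a(r_a+q_a)$. Try $T=\mu m^{-p}(1+\delta)^k$ for $k=0,1,\dots$ until the program is feasible. This takes polynomially many trials and ends with $T\le(1+\delta)\mathrm{OPT}$. $\square$

The constant $\rho_p$ arises from the following function. Write $\rho=\rho_p$ and $b=b_p$. For $z\in[0,\rho]$, define
$$\psi(z)=\frac1{p+1}\max\{1-z,\,b\}^{-p/(p+1)},\qquad\Phi(z)=\int_z^\rho\psi.$$
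The function $\psi$ is nondecreasing, and it is constant on the interval $[1-b,\rho]$, which has length $(p+1)b$. Integration gives
$$\Phi(z)=(1-z)^{1/(p+1)}\ \text{ on }[0,1-b],\qquad\Phi(z)\ge(1-z)^{1/(p+1)}\ \text{ on }[1-b,1].\tag{3}$$
The inequality holds because $\Phi$ continues as a tangent to the concave function on the right. Moreover, by the choice of $b$,
$$\int_0^\rho\psi^{(p+1)/p}=(p+1)^{-(p+1)/p}\big(\ln(1/b)+p+1\big)=1.\tag{4}$$

We next define a smooth substitute for $L$. For paths $P_0,\dots,P_p$, let
$$K(P_0,\dots,P_p)=\sum_{a\in P_0\cap\dots\cap P_p}q_a+\max_{0\le k\le p}r(P_k).$$
A feasible flow $f$ is a probability distribution on $\mathcal P$. Draw $P_0,\dots,P_p$ independently from it, and put
$$\Psi(f):=\mathbb E\,K(P_0,\dots,P_p)=\sum_aq_af_a^{p+1}+\mathbb E\max_{0\le k\le p}r(P_k).\tag{5}$$
For $P\in\mathcal P$, put $\Psi_P(f)=\mathbb E\,K(P,P_1,\dots,P_p)$. An arc $a$ lies on all of $P_1,\dots,P_p$ with probability $f_a^p$, and the maximum is at least $r(P)$. Therefore
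$$\Psi_P(f)\ge\ell_P(f)\qquad\text{and}\qquad\sum_Pf_P\Psi_P(f)=\Psi(f).\tag{6}$$

**Lemma 5.3.** *Consider a lane plan of length less than $\Lambda$. Let $h$ be the feasible flow in which trip $i$ contributes to its path an amount proportional to $y_i\theta_i$, where $\theta_i=(\Lambda-r(P_i))^{-1/(p+1)}$. Then $\Psi(h)\le\rho_p\Lambda$.*

*Proof.* Scaling all latencies does not change $h$, so let $\Lambda=1$. Put $g_P=\sum_{i:P_i=P}y_i\theta_i$ and $S=\sum_Pg_P$, so that $h=g/S$. By Hölder's inequality and (2),
$$g_a^{p+1}\le\Big(\sum_{i:\,a\in P_i}\frac{y_i}{x_{ia}}\Big)^p\sum_{i:\,a\in P_i}y_ix_{ia}^p\theta_i^{p+1}\le\sum_{i:\,a\in P_i}y_ix_{ia}^p\theta_i^{p+1}.$$
Since $\sum_{a\in P_i}q_ax_{ia}^p\le1-r(P_i)=\theta_i^{-(p+1)}$, it follows that
$$\sum_aq_ag_a^{p+1}\le\sum_iy_i=1.$$

Let $F(z)=\sum_{P:\,r(P)\le z}g_P$. Using (3), Hölder's inequality, and (4), we get
$$1=\sum_i\frac{y_i\theta_i}{\theta_i}\le\sum_iy_i\theta_i\,\Phi(r(P_i))=\int_0^\rho F\psi\le\Big(\int_0^\rho F^{p+1}\Big)^{1/(p+1)}.$$
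The maximum in (5) takes values in $[0,1]$ and has distribution function $(F/S)^{p+1}$. Its expectation is therefore $\rho-\int_0^\rho(F/S)^{p+1}$, and
$$\Psi(h)=\rho+S^{-(p+1)}\Big(\sum_aq_ag_a^{p+1}-\int_0^\rho F^{p+1}\Big)\le\rho.\qquad\square$$

At a local minimum of $\Psi$, all flow-carrying paths have the same value $\Psi_P$, so (6) gives $L\le\Psi$. The next lemma turns this observation into an algorithm.

**Lemma 5.4.** *Given a rational feasible flow $h$ on paths and a rational $\delta\in(0,1/2]$, one can compute a feasible flow $f$ with $L(f)\le(1+\delta)(1-\delta)^{-p}\,\Psi(h)$, in time polynomial in the input size and in $1/\delta$.*

*Proof.* The number $\Psi_0=\Psi(h)$ can be computed by sorting the paths of $h$ by $r(P)$. If it is zero, then $L(h)=0$ by (6), so let $\Psi_0>0$. Put $\eta=\delta^2/(4(p+1))$. Start with $f=h$ and repeat the following round.

1. Let $B$ be the set of flow-carrying paths with $\ell_P(f)>(1+\delta)\Psi_0$, and let $\beta=\sum_{P\in B}f_P$.
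2. If $\beta\le\delta$, delete the flow on $B$, divide the remaining flow by $1-\beta$, and stop.
3. Otherwise, multiply the flow on $B$ by $1-\eta$, and divide the whole flow by $1-\eta\beta$.

The rescaling in Step 2 increases latencies by a factor of at most $(1-\delta)^{-p}$, so the output has the required maximum latency.

To bound the number of rounds, assume inductively that $\Psi(f)\le\Psi_0$. Step 3 produces the flow $f'_P=f_P(1+\xi_P)$, where
$$\xi_P=\eta'\big(\beta-\mathbf 1[P\in B]\big),\qquad\eta'=\frac{\eta}{1-\eta\beta}.$$
Put $\nu=(p+1)\eta'$, so that $\delta^2/4\le\nu\le\delta^2/2$. Since $|\xi_P|\le\eta'$, any paths $P_0,\dots,P_p$ satisfy
$$\prod_k(1+\xi_{P_k})\le1+\sum_k\xi_{P_k}+(e^\nu-1-\nu)\le1+\sum_k\xi_{P_k}+\nu^2.$$
The function $K$ is symmetric and nonnegative. Together with (6) and $\beta>\delta$, this yields
$$\Psi(f')-\Psi(f)\le\nu\Big(\beta\,\Psi(f)-\sum_{P\in B}f_P\Psi_P(f)\Big)+\nu^2\Psi(f)\le-\nu(\delta^2-\nu)\Psi_0\le-\frac{\delta^4}8\Psi_0.$$
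As $\Psi\ge0$, Step 3 is executed at most $8/\delta^4$ times. The current flow is always proportional to $(h_P(1-\eta)^{k_P})_P$ for integers $0\le k_P\le8/\delta^4$, so all numbers have polynomial size. $\square$

*Proof of Theorem 5.1.* Compute a plan by Lemma 5.2. Form the flow $h$ of Lemma 5.3, replacing each $\theta_i$ by a rational number in $[\theta_i,(1+\delta)\theta_i]$. This increases each $h_P$ by a factor of at most $1+\delta$. Since $K\ge0$, it increases $\Psi(h)$ by a factor of at most $(1+\delta)^{p+1}$. Lemma 5.4 now returns a flow with $L(f)\le(1+O(\delta))\rho_p\,\mathrm{OPT}$, where the hidden constant depends only on $p$. Take $\delta$ to be a small enough constant multiple of $\min\{\varepsilon,1\}$. $\square$

For linear latencies, the gain in speed costs nothing in the other two guarantees of an equilibrium.

**Corollary 5.5.** *For a single-source single-sink network with linear latencies and all paths admissible, one can compute a fair flow $f$ with*
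$$L(f)\le(1+e^{-2}+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad C(f)\le\tfrac43\,C(f^{\rm SO})$$
*in time polynomial in the input size and in $1/\varepsilon$.*

*Proof.* An equilibrium is the solution of a convex quadratic program (Beckmann, McGuire, and Winsten 1956), so it can be computed exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1979). Of this flow and the flow of Theorem 5.1, take the one with the smaller maximum latency. Make it fair as recalled in Section 4. Then $C(f)\le L(f)\le L(f^{\rm NE})=C(f^{\rm NE})$, and the last quantity is at most $\frac43C(f^{\rm SO})$ by Roughgarden and Tardos (2002). $\square$

The factor $4/3$ cannot be improved for fair flows. With unit demand and two parallel arcs of latencies $x$ and $1$, every fair flow has average latency 1, and the system optimum has $3/4$.

Our analysis of the relaxation is also tight. For a rational $\kappa\in(0,1)$, put $n=\lfloor\rho_p/\kappa\rfloor$. The *staircase* has unit demand and a chain of arcs that starts at $s$. These arcs are numbered $n-1,n-2,\dots,0$ in this order, and each has latency $\kappa x^p$. The head of arc $i$ is joined to $t$ by an arc of constant latency $i\kappa$. Thus path $i$ uses the chain arcs $j\ge i$.

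**Proposition 5.6.** *The staircase has $\mathrm{OPT}=n\kappa>\rho_p-\kappa$. It has a lane plan, with at most one trip per path, whose length is at most $1+o(1)$ as $\kappa\to0$.*

*Proof.* In any feasible flow, let $i$ be the largest index of a used path. All flow crosses the arcs $j\ge i$, so path $i$ has latency $n\kappa$. No path can have a larger latency.

For the plan, put $F_{-1}=0$ and $F_j=\psi(j\kappa)^{1/p}$ for $0\le j<n$. Define
$$h_i=F_i-F_{i-1},\qquad w_i=\kappa\sum_{j=i}^{n-1}F_j^p,\qquad J=\sum_ih_iw_i=\kappa\sum_{j=0}^{n-1}F_j^{p+1}.$$
Since $\psi$ is nondecreasing, $h_i\ge0$ and $w_i\le\Phi(i\kappa)$. By (4), $J\le1$ and $J\to1$ as $\kappa\to0$.

For each $i$ with $h_i>0$, create a trip on path $i$ with amount $y_i=h_iw_i/J$. Its perceived load is $x_{ij}=w_iF_j/J$ on chain arc $j\ge i$, and $y_i$ on its last arc. Condition (2) holds because $\sum_{i\le j}h_i/F_j=1$. The trip has length
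$$i\kappa+w_i^{p+1}/J^p\le\big(i\kappa+\Phi(i\kappa)^{p+1}\big)/J^p.$$
As $\psi$ is constant beyond $1-b$, the condition $h_i>0$ implies $i\kappa\le1-b+\kappa$. By (3) and the monotonicity of $\Phi$, the length is at most $(1+\kappa)/J^p$. $\square$

## 6. LISTED PATHS

We now turn the staircase into a hardness result that matches Theorem 5.1. Any family of subsets of a set of arcs can be realized as a list of paths: place the arcs in series, and give each one a parallel arc of latency zero. We may therefore describe a listed path just by its arcs of nonzero latency. In other words, this is the setting of symmetric nonatomic congestion games with explicit strategies.

**Theorem 6.1.** *For every fixed $p\ge1$ and every $\varepsilon>0$, it is NP-hard to approximate* OPT *within $\rho_p-\varepsilon$ on single-source single-sink instances with listed paths. In particular, the approximation threshold for linear latencies and listed paths is $1+e^{-2}$, unless* P = NP.

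We first describe the reduction. Fix a rational $\delta\in(0,1/4)$. Choose a staircase with $n\kappa\ge\rho_p-\delta$ and a plan $(y_i,x_{ij})$ of length at most $1+\delta$, as in Proposition 5.6. By (2), for large enough $Q$ there are sets of colors $C_{ij}\subseteq[Q]$, one for each trip $i$ and each $j\ge i$, with two properties. For each $j$ they are pairwise disjoint, and
$$|C_{ij}|\ge\frac{Q\,y_i}{(1+\delta)\,x_{ij}}.$$
Put $B=4/\delta$ and $\zeta=\delta^2/n$. Choose an integer $k\ge2B^2/\zeta$ and a positive number $\gamma\le\zeta/(2QB^2)$.

Take an instance from Theorem 3.2, and replace it by the disjoint union of $k^2$ copies. This preserves the degrees and both cases of the theorem. We use the notation $\Omega$, $Z(u,\sigma,c)$, and $M$ of Section 3 for the union.

A *team* is a tuple $(u_1,\dots,u_k)\in U^k$ whose members lie in different copies. The set $\mathcal T$ of teams has at least $|U|^k/2$ elements, and each coordinate of a uniformly random team is uniform on $U$. Teams serve as a direct-product sampler, much as in the fortification of Moshkovitz (2014). Put
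$$\Gamma=\frac{|\Omega|}{kM}=\frac{Q\,|U|}{kD_W}.$$

The demand is 1, and there are three kinds of arcs.

- For each *level* $j\in\{0,\dots,n-1\}$ and each cell, there is an arc with latency $\frac{\kappa}{kM}(\Gamma x)^p$.
- For each team, there is an arc with latency $\delta(|\mathcal T|x)^p$.
- For each *type* $i\in\{0,\dots,n-1\}$, there is an arc with latency $i\kappa$.

A listed path is specified by a team $(u_1,\dots,u_k)$, labels $\sigma_1,\dots,\sigma_k\in\Sigma_U$, a type $i$, and colors $c_i,\dots,c_{n-1}$. It contains the arc of the team and the arc of the type. On each level $j\ge i$, it contains the arcs of the $kM$ cells in the disjoint union $\bigcup_lZ(u_l,\sigma_l,c_j)$. All parameters are constants, so the list has polynomial size.

In a NO-instance, no part of a good flow can be concentrated on a portion of a level. The next lemma makes this precise.

**Lemma 6.2.** *Consider a* NO-*instance and a feasible flow $f$ with $L(f)\le2$. Let $0\le g\le f$ be supported on paths that use level $j$. For a uniformly random cell, let $X$ be $\Gamma$ times the load that $g$ places on the arc of this cell on level $j$. Then $\mathbb EX=\sum_Pg_P$ and $\operatorname{Var}X\le\zeta$.*

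*Proof.* The formula for the mean holds because each path contains $kM$ arcs of the level. The team arcs limit the flow of each team to $(2/\delta)^{1/p}/|\mathcal T|\le B/|U|^k$.

Let $G(u,\sigma,c)$ be $|U|/k$ times the flow of $g$ on paths in which $u$ is a team member with label $\sigma$ and the color of level $j$ is $c$. Then $G(u):=\sum_{\sigma,c}G(u,\sigma,c)\le B$. For $\tau\in\Sigma_W$, put
$$a_w(\tau,c)=\frac1{D_W}\sum_{u\sim w}\ \sum_{\sigma:\,\pi_{uw}(\sigma)=\tau}G(u,\sigma,c),\qquad a_w(\tau)=\sum_ca_w(\tau,c).$$
At the cell $(w,z)$ we have $X=Q\sum_\tau a_w(\tau,z_\tau)$. We bound the two terms in
$$\operatorname{Var}X=\mathbb E_w\operatorname{Var}_zX+\operatorname{Var}_w\mathbb E_zX.$$

For fixed $w$, the coordinates $z_\tau$ are independent and uniform. Hence
$$\operatorname{Var}_zX\le Q\sum_{\tau,c}a_w(\tau,c)^2\le Q\sum_\tau a_w(\tau)^2.$$
Label all vertices independently, giving $u$ the label $\sigma$ with probability at least $\sum_cG(u,\sigma,c)/B$ and $w$ the label $\tau$ with probability at least $a_w(\tau)/B$. This is possible because $G(u)\le B$ for all $u$. The expected fraction of satisfied edges is at least $\mathbb E_w\sum_\tau a_w(\tau)^2/B^2$, and it is at most $\gamma$. The first term is thus at most $QB^2\gamma\le\zeta/2$.

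Next, $\mathbb E_zX$ is the average of $G(u)$ over the neighbors of $w$. By regularity and Jensen's inequality, the second term is at most the variance of $G(u)$ for a uniform $u\in U$. Define $H:U^k\to[0,B]$ as $|U|^k$ times the flow of $g$ that uses a given team, with $H=0$ on other tuples. For a uniform tuple, let $H_l(u)=\mathbb E[H\mid u_l=u]$. Then $G(u)=\frac1k\sum_lH_l(u)$. The functions $H_l(u_l)-\mathbb EH$ are the projections of $H$ onto $k$ mutually orthogonal subspaces of $L^2(U^k)$. Therefore
$$\operatorname{Var}G(u)\le\frac1k\sum_l\operatorname{Var}H_l\le\frac{\mathbb EH^2}k\le\frac{B^2}k\le\frac\zeta2.\qquad\square$$

*Proof of Theorem 6.1.* Consider a YES-instance with satisfying labeling $\sigma$. For each trip $i$, distribute $y_i$ units over paths of type $i$ as follows. Choose the team uniformly, take the labels from $\sigma$, and choose each color $c_j$ uniformly from $C_{ij}$.

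Such a path contains the cell $(w,z)$ on level $j\ge i$ exactly when a team member is adjacent to $w$ and $c_j=z_{\sigma_w}$. Hence the arc of this cell is used only by the trip $i$, if any, with $z_{\sigma_w}\in C_{ij}$. Its load $x$ satisfies
$$\Gamma x=\Gamma\,y_i\,\frac{kD_W}{|U|}\,\frac1{|C_{ij}|}=\frac{Q\,y_i}{|C_{ij}|}\le(1+\delta)x_{ij}.$$
Level $j$ therefore adds at most $(1+\delta)^p\kappa x_{ij}^p$ to the latency of a used path of type $i$. Each team arc has latency $\delta$. We conclude that
$$\mathrm{OPT}\le(1+\delta)^{p+1}+\delta.$$

Consider a NO-instance and a feasible flow with $L(f)\le2$. Let $i$ be the largest type whose total flow $m_i$ is at least $\delta/n$. The larger types together carry at most $\delta$.

Fix a level $j\ge i$. Let $X$ be the variable of Lemma 6.2 for all flow that uses this level, and let $Y$ be the variable for the flow of type $i$. Then $\mathbb EX\ge1-\delta$ and $\mathbb EY=m_i$, and both variances are at most $\zeta\le\delta m_i$. By the Cauchy–Schwarz inequality,
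$$\mathbb E[XY]\ge(1-\delta)m_i-\zeta\ge(1-2\delta)m_i.$$
The average latency of the flow of type $i$ on level $j$ is $\kappa\,\mathbb E[YX^p]/m_i$. By Jensen's inequality with weights $Y/m_i$, this is at least $\kappa(1-2\delta)^p$. Summing over the levels gives
$$L(f)\ge i\kappa+(n-i)\kappa(1-2\delta)^p\ge(1-2\delta)^p(\rho_p-\delta).$$
Since $\rho_p<2$, the same bound holds for flows with $L(f)>2$. The ratio between the two cases tends to $\rho_p$ as $\delta\to0$. $\square$

## 7. CONCLUSION

For one source, one sink, and latencies $r_a+q_ax^p$, a planner can improve on the guarantee of selfish routing in polynomial time, and can always stay within a factor of 2 of the best maximum latency. Unless P = NP, our factor $\rho_p$ is optimal for listed paths, and it is asymptotically optimal as $p\to\infty$ when all paths are admissible. Table 3 compares the resulting flow with the two classical solutions in the linear case.

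TABLE 3. Guarantees for single-source single-sink networks with linear latencies and all paths admissible. The first two rows are from Correa et al. (2007).

| | maximum latency | average latency | unfairness |
|---|---|---|---|
| System optimum | 2 | 1 | 2 |
| Nash equilibrium | $4/3$ | $4/3$ | 1 |
| Corollary 5.5 | $1+e^{-2}+\varepsilon$ | $4/3$ | 1 |

Two limitations remain. For linear latencies with all paths admissible, we locate the threshold only between $63/62$ and $1+e^{-2}$. The reduction of Section 6 does not carry over, because users could combine pieces of different listed paths. In addition, our analysis needs a common exponent and does not cover polynomials with several nonconstant terms.
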